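# The Price of Covering Time Varying Demands with Few Resources per Timeslot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MultiResAll problem, demands that vary over time must be covered at minimum cost by copies of interval resources with given capacities. Chakaravarthy, Kumar, Roy and Sabharwal showed that the cost grows by a factor of at most 16 if each timeslot must be covered by the copies of a *single* resource. We ask how this price falls when each timeslot may draw on $r$ distinct resources. We prove that, as $r$ grows, the worst-case price lies between $1+(1-o(1))\frac{\ln r}{r}$ and $1+O\big(\frac{\log^2 r}{r}\big)$. When the number of distinct capacities is bounded by a constant, it is $1+\Theta\big(\frac{\log r}{r}\big)$. The bounds do not depend on the number of timeslots or the size of the demands, and they also hold for partial covers. For $r=1$, we show that the price lies between $5e/4>3.39$ and $2e+1<6.44$. The best earlier bound known to us is 12.

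## 1 Introduction

We study how many different resources a timeslot needs in a cheap cover of a time varying demand. A resource offers a fixed capacity during an interval of time, and any number of copies of it may be bought. An optimal solution may meet the demand of a busy timeslot by adding up small contributions from very many different resources.

Such solutions can be awkward to operate. In a call center, a resource is a class of employees with a common shift and proficiency, and one would like to route the calls of each timeslot to only a few classes. Chakaravarthy et al. [3] introduced the extreme form of this requirement, *single resource assignment* (SRA). They proved that some SRA cover is within a factor 16 of the optimum, and that the best SRA cover can be computed in polynomial time. Their result leaves open how much of this loss is real, and whether it disappears when a timeslot may use a few resources in place of one. We show that it does disappear, uniformly over all instances, and we determine the rate up to a logarithmic factor.

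**Problem Definitions:** An instance of MultiResAll has timeslots $1,\dots,T$ with integer demands $d_t\ge 0$, and a set of resources. Resource $i$ has an interval of timeslots called its *span*, a capacity (or *height*) $h_i>0$, and a cost $c_i>0$. It is *active* at the timeslots of its span, and $A(t)$ denotes the set of resources active at $t$. For a multiset $S$ containing $f_S(i)$ copies of resource $i$, put
$$\texttt{cost}(S)=\sum_i f_S(i)c_i,\qquad L_S(t)=\sum_{i\in A(t)}f_S(i)h_i .$$
We say that $S$ *covers* $t$ if $L_S(t)\ge d_t$. A *full cover* covers every timeslot, and a *$k$-partial cover* covers at least $k$ of them. The cheapest such covers are denoted by $\texttt{Opt}$ and $\texttt{pOpt}$. We consider only feasible instances with positive optimum.

Let $L^{(r)}_S(t)$ be the sum of the $r$ largest terms $f_S(i)h_i$ with $i\in A(t)$, or of all of them if there are fewer than $r$.

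- *$r$-Resource Assignment ($r$-RA):* The multiset $S$ covers $t$ in an *$r$-RA fashion* if $L_S^{(r)}(t)\ge d_t$. Full and $k$-partial $r$-RA covers are defined accordingly. The case $r=1$ is SRA.
- *Price of $r$-RA:* The price $\rho_r$ is the supremum, over all instances, of the cost of the cheapest $r$-RA full cover divided by $\texttt{cost}(\texttt{Opt})$. We write $\rho_r(b)$ for the supremum over instances with at most $b$ distinct capacities.

Throughout, $\log$ denotes the logarithm to base 2.

**Prior Work:** MultiResAll admits a 4-approximation algorithm [2] (see also [1]). The bound $\rho_1\le16$ is Theorem 1 of [3], where it is the basis of an approximation algorithm for $k$-partial covers. Mondal [9] later gave a primal-dual algorithm for SRA covers with factor 12. Computing an optimal SRA cover reduces to the priority line cover problem of Chakrabarty, Grant and Könemann [4], whose bound on the integrality gap we shall use.

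General results on sparse solutions of integer programs, such as [7], bound the entire support in terms of the number of constraints and the size of the coefficients. Our question concerns the number of variables needed by each constraint, independently of both. We know of no earlier lower bound on $\rho_1$, and of no study of $\rho_r$ for $r\ge2$.

**Our Results and Techniques:** We prove the following.

- For arbitrary capacities, as $r\to\infty$,
$$1+(1-o(1))\frac{\ln r}{r}\;\le\;\rho_r\;\le\;1+O\Big(\frac{\log^2 r}{r}\Big).$$
- For every fixed $b$, we have $\rho_r(b)=1+\Theta(\log r/r)$. So, with a bounded number of distinct capacities, $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ resources per timeslot are necessary and sufficient to guarantee a factor $1+\epsilon$.
- For arbitrary capacities, $5e/4\le\rho_1\le 2e+1$. For equal capacities, $5e/4\le\rho_1(1)\le 2e$.

Two gaps remain. We do not determine the exact value of $\rho_1$, and for arbitrary capacities our bounds on $\rho_r-1$ differ by a factor of order $\log r$.

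The upper bound for large $r$ resembles carrying in binary addition. We process the heights from small to large. At each scale we set aside a few layers of intervals, and among the rest we discard about half and double the others. The layers set aside ensure that the total error at a timeslot is controlled by the $q$th largest height present there, for a parameter $q$. A subfamily costing a $2/q$ fraction of the solution reaches that height at every timeslot, and extra copies of it repair the error.

Several ingredients are borrowed. Halving level by level while protecting a few items is used in relative-error quantile sketches [6]. To halve intervals of unequal heights, we iterate a two-step rounding that Kumar and Swamy [8] devised for unsplittable flows. Their paper also has a logarithmic trade-off between additive error and cost, and this step is the source of our second logarithm. For $r=1$ we use a geometric sequence with a random offset, as in online bidding [5].

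## 2 Bounding the Price of $r$-Resource Assignment

In this section, we prove the bounds for large $r$. Our constructions do not use the demands, so we state them in terms of the following notion.

**Domination:** A multiset $\widehat S$ *$r$-dominates* a multiset $S$ if $L^{(r)}_{\widehat S}(t)\ge L_S(t)$ for all $t$. In that case, every timeslot covered by $S$ is covered by $\widehat S$ in an $r$-RA fashion.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, and let $S$ be a multiset of resources having at most $b$ distinct capacities. Then some multiset $\widehat S$ $r$-dominates $S$ and satisfies*
$$\texttt{cost}(\widehat S)\le\Big(1+C\cdot\min\{b,\log r\}\cdot\frac{\log r}{r}\Big)\cdot\texttt{cost}(S).$$

**Theorem 2.** *As $r\to\infty$, we have $\rho_r(1)\ge1+(1-o(1))\frac{\ln r}{r}$.*

**Corollary 1.** *Let $r(\epsilon)$ be the least $r$ such that, for every instance and every $k$, some $r$-RA $k$-partial cover costs at most $(1+\epsilon)\cdot\texttt{cost}(\texttt{pOpt})$. As $\epsilon\to0$, $r(\epsilon)$ is $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ and $O(\epsilon^{-1}\log^2\epsilon^{-1})$. If the instances are restricted to a fixed number of distinct capacities, it is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$.*

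The first two results of the introduction follow from Theorem 1 with $S=\texttt{Opt}$, together with Theorem 2 and the inequalities $\rho_r(1)\le\rho_r(b)\le\rho_r$.

### 2.1 Existence of Good $r$-RA Covers

Here we prove Theorem 1. We regard each copy of a resource in $S$ as a separate *item*, having the span, height and cost of that resource. For a family $Q$ of items, $Q(t)$ denotes its members active at $t$. We begin with four lemmas.

A *layer* of $Q$ is an inclusion-minimal subfamily whose spans have the same union as those of $Q$. Among three intervals through a common timeslot, one is contained in the union of the other two. Hence at most two items of a layer are active at any timeslot.

**Lemma 1.** *For every family $Q$ and integer $q\ge1$, there is a subfamily $F\subseteq Q$ such that $|F(t)|\le2q$ for all $t$, and $|F(t)|\ge q$ whenever an item of $Q\setminus F$ is active at $t$.*

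*Proof.* Remove a layer from the remaining family $q$ times in succession, and let $F$ consist of the removed items. Each layer has at most two items active at $t$. If an item active at $t$ is never removed, then each layer has at least one. □

The next lemma is standard.

**Lemma 2.** *For every $p\in[0,1]^Q$ there is a random vector $X\in\{0,1\}^Q$ with $\mathbb E[X]=p$ such that, in every outcome, $\big|\sum_{i\in Q(t)}(X_i-p_i)\big|\le1$ for all $t$.*

*Proof.* Consider the vectors $x\in[0,1]^Q$ such that, for every $t$, the sum $\sum_{i\in Q(t)}x_i$ lies between the floor and the ceiling of $\sum_{i\in Q(t)}p_i$. Interval matrices are totally unimodular, so these vectors form an integral polytope [10]. The polytope contains $p$. Write $p$ as a convex combination of vertices and sample a vertex accordingly. □

We refer to an application of Lemma 2 as *rounding $p$ to $X$*. Coordinates of $p$ that are already integral do not change. The following lemma allows us to discard some items and double the others.

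**Lemma 3.** *Let $u>0$, let $\ell\ge1$ be an integer, and let each item $i\in Q$ carry a number $y_i\in(u/2,u]$. There are random numbers $y'_i\in\{0\}\cup(u,2u]$ such that, with $\Delta=2\ell+2$:*

*(i) $\mathbb E[y_i']=y_i$ for all $i$;*

*(ii) in every outcome, $\big|\sum_{i\in Q(t)}(y_i'-y_i)\big|\le\Delta u$ for all $t$;*

*(iii) $\Pr[y_i'\notin\{0,2y_i\}]\le2^{-\ell}$ for all $i$.*

*If the $y_i$ take at most $b$ distinct values, we can instead achieve (i) and (ii) with $\Delta=2b$ and with $y'_i\in\{0,2y_i\}$ in every outcome.*

*Proof.* For the last assertion, treat each of the values separately. Round the vector $(1/2,\dots,1/2)$ to $X$ and put $y'_i=2y_iX_i$. Each value contributes at most $2u$ to the sum in (ii).

For the general case, we repeat the two-step rounding of [8]. Write $2y_i=u+\xi_i$, where $0<\xi_i\le u$. We maintain numbers $z_i\in[0,2y_i]$, starting from $z_i=y_i$. One round consists of the following steps.

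1. Put $p_i=z_i/(u+\xi_i)$ and round $p$ to $X$.
2. Put $p_i'=\big((u-\xi_i)X_i+\xi_ip_i\big)/u\in[0,1]$ and round $p'$ to $X'$.
3. Replace $z_i$ by $\xi_iX_i+uX_i'$.

The change in $z_i$ equals $u(X_i-p_i)+u(X'_i-p'_i)$. So a round preserves expectations and changes each sum $\sum_{i\in Q(t)}z_i$ by at most $2u$.

Call item $i$ *settled* if $z_i\in\{0,2y_i\}$. The number $z_i$ of a settled item never changes. An unsettled item becomes settled if $X_i'=X_i$. Conditioned on the earlier rounds,
$$\Pr[X_i'\ne X_i]=\mathbb E|X_i-p'_i|=\frac{\xi_i}{u}\cdot\mathbb E|X_i-p_i|=\frac{\xi_i}{u}\cdot2p_i(1-p_i)\le\frac12 .$$
After $\ell$ rounds, each item is therefore unsettled with probability at most $2^{-\ell}$.

For the settled items put $y_i'=z_i$. For the unsettled items, round the numbers $z_i/(2u)$ to $X''$ and put $y_i'=2uX_i''$. This last step preserves expectations and adds at most $2u$ to the error. □

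Finally, we need the fact that the natural LP for priority line cover has integrality gap at most 2.

**Lemma 4 ([4, Theorem 3 of the arXiv version]).** *Let each item $i$ of a family $F$ have a priority $y_i$ and a cost $\bar c_i\ge0$, and let each timeslot $t$ of a set $U$ have a threshold $\eta(t)$. Say that $i$ serves $t$ if $i\in F(t)$ and $y_i\ge\eta(t)$. Suppose that $x\in[0,1]^F$ satisfies $\sum_{i\text{ serves }t}x_i\ge1$ for all $t\in U$. Then there is a subfamily $N\subseteq F$ containing an item that serves $t$ for each $t\in U$, with $\sum_{i\in N}\bar c_i\le2\sum_{i\in F}\bar c_ix_i$.*

We now construct $\widehat S$. For $r<10$, Theorem 1 follows from Theorem 3, which is proved independently in Section 3. So assume $r\ge10$, and let $\ell\ge1$ be the largest integer with $2^\ell(2\ell+3)\le r$. Put
$$q=2^\ell,\qquad\Delta=2\min\{b,\ell+1\}.$$
We have $\ell\le\log r$ and $r<2q(2\ell+5)$. Consequently,
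$$\frac{\Delta}{q}=O\Big(\min\{b,\log r\}\cdot\frac{\log r}{r}\Big).\tag{1}$$
The construction has three phases: a carry phase, a purchase phase and a repair phase.

**Carry Phase:** Every item has a *nominal height* $y_i$, which is initially $h_i$. The item belongs to *class* $j\in\mathbb Z$ if $2^{j-1}<y_i\le2^j$. We process the classes in increasing order, beginning with the lowest nonempty one.

Let $Q_j$ be the family of items in class $j$ when its turn comes. Apply Lemma 1 to obtain $F_j\subseteq Q_j$, and *freeze* the items of $F_j$. Their nominal heights will not change again. Then apply Lemma 3 to $Q_j\setminus F_j$ with $u=2^j$, and replace $y_i$ by $y'_i$. Items with $y'_i=0$ are discarded, and the others move to class $j+1$.

If $b\le\ell+1$, we always use the second version of Lemma 3. This is possible because every nonzero nominal height is then a capacity times a power of two, so a class contains at most $b$ distinct values. Otherwise we always use the first version. In both cases, (i)–(iii) hold with our choice of $\Delta$.

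Each nonempty $Q_j$ has a nonempty $F_j$, so the phase terminates. Let $F=\bigcup_jF_j$. All items outside $F$ end with $y_i=0$.

**Purchase Phase:** We buy $m_i=\lceil y_i/h_i\rceil$ copies of each item $i$.

**Lemma 5.** *For every item $i$, $\mathbb E[m_i]\le1+4/q$.*

*Proof.* By Lemma 3(i), the expectation of $y_i$ equals $h_i$ at every stage. Call a step *irregular* for $i$ if it replaces $y_i$ by a value outside $\{0,2y_i\}$. If no step is irregular, the final value of $y_i/h_i$ is an integer. Hence $\mathbb E[m_i]$ is at most 1 plus the probability of an irregular step.

Let $j_0$ be the initial class of $i$. For $g\ge0$, the item belongs to $Q_{j_0+g}$ only if its nominal height at that stage exceeds $2^{j_0+g-1}\ge2^{g-1}h_i$. By Markov's inequality, this has probability at most $2^{1-g}$. By Lemma 3(iii), the probability of an irregular step is at most $\sum_{g\ge0}2^{1-g}\cdot2^{-\ell}=4/q$. □

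Put $\bar c_i=m_ic_i$. From now on, we fix an outcome in which
$$\sum_{i\in F}\bar c_i\le(1+4/q)\cdot\texttt{cost}(S).\tag{2}$$

Let $\eta(t)$ be the $q$th largest nominal height in $F(t)$, counted with multiplicity. If $|F(t)|<q$, let $\eta(t)=0$. The items that will supply most of the capacity at $t$ are
$$R(t)=\{i\in F(t)\;:\;y_i>\eta(t)/q\}.$$

**Lemma 6.** *For every timeslot $t$,*
$$|R(t)|\le r-1\qquad\text{and}\qquad\sum_{i\in R(t)}y_i\ge L_S(t)-(4\Delta+8)\,\eta(t).$$

*Proof.* Write $\eta=\eta(t)$. The total nominal height at $t$ is initially $L_S(t)$. Processing class $j$ can change it only if some item of $Q_j\setminus F_j$ is active at $t$. In that case $|F_j(t)|\ge q$ by Lemma 1, and so $2^j<2\eta$.

If $\eta=0$, the total therefore never changes, and $R(t)=F(t)$ has fewer than $q$ items. Both claims follow.

Suppose that $\eta>0$. The powers $2^j$ smaller than $2\eta$ sum to less than $4\eta$. By Lemma 3(ii),
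$$\sum_{i\in F(t)}y_i\ge L_S(t)-4\Delta\eta .$$
The items of $F(t)\setminus R(t)$ lie in classes with $2^j<2\eta/q$, and each class contains at most $2q$ items of $F(t)$. Their total nominal height is thus at most $2q\cdot4\eta/q=8\eta$. This proves the second claim.

Fewer than $q$ items of $F(t)$ have $y_i>\eta$, and the range $(\eta/q,\eta]$ meets at most $\ell+1$ classes. Hence
$$|R(t)|\le q-1+2q(\ell+1)=q(2\ell+3)-1\le r-1. \qquad\square$$

**Repair Phase:** Apply Lemma 4 to $F$ with $U=\{t:\eta(t)>0\}$ and $x_i=1/q$ for all $i$. Its hypothesis holds because at least $q$ items serve each $t\in U$. For each item $i$ of the resulting family $N$, buy another $(4\Delta+8)m_i$ copies. Let $\widehat S$ consist of all the copies bought in this phase and the previous one.

**Analysis:** Consider a timeslot $t$. Since $m_ih_i\ge y_i$, the copies bought for $R(t)$ in the purchase phase supply at least $L_S(t)-(4\Delta+8)\eta(t)$. If $\eta(t)>0$, some $i\in N$ serves $t$, and its additional copies supply at least $(4\Delta+8)\eta(t)$. All these copies belong to at most $|R(t)|+1\le r$ distinct resources. So $\widehat S$ $r$-dominates $S$.

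By Lemma 4 and (2),
$$\texttt{cost}(\widehat S)\le\Big(1+\frac{8\Delta+16}{q}\Big)\Big(1+\frac4q\Big)\cdot\texttt{cost}(S)=\big(1+O(\Delta/q)\big)\cdot\texttt{cost}(S).$$
Together with (1), this proves Theorem 1.

### 2.2 Instances with No Cheap $r$-RA Cover

We now prove Theorem 2 and then derive Corollary 1. The instance consists of two staircases that meet at a peak. A cheap cover must follow each staircase in small steps, whereas the peak can benefit from only $r$ of the steps.

**The Instance:** Let $n=r^2$. The timeslots, from left to right, are
$$\alpha_r,\ \alpha_{r+1},\ \dots,\ \alpha_n,\ t^*,\ \beta_n,\ \dots,\ \beta_{r+1},\ \beta_r .$$
The demand is $u$ at both $\alpha_u$ and $\beta_u$, and it is $2n$ at $t^*$. For $r\le u\le n$, there is a resource $A_u$ with span $[\alpha_u,t^*]$ and a resource $B_u$ with span $[t^*,\beta_u]$. Both have capacity 1 and cost $1/u$.

Take $r$ copies each of $A_r$ and $B_r$, and one copy of every other resource. This is a full cover of cost $2K$, where
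$$K=1+\sum_{u=r+1}^n\frac1u\le1+\ln r .$$
Put $\Gamma=\ln r-\ln(3+2\ln^2r)$, and assume that $r$ is large enough for $\Gamma$ to be positive.

**Lemma 7.** *Every $r$-RA full cover of this instance costs at least $2K+2\Gamma^2/(r+2)$.*

*Proof.* Let $S$ be such a cover, of cost $2K+E$. We may assume that $E\le(2\ln^2r)/r$, since otherwise the claim holds.

For real $x\in[r,n]$, let $P_A(x)=\sum_{u\le x}f_S(A_u)$, and define $P_B$ in the same way. Feasibility gives $P_A(x),P_B(x)\ge\lfloor x\rfloor$. Summation by parts yields
$$\sum_u\frac{f_S(A_u)}{u}-K=\frac{P_A(n)-n}{n}+\int_r^n\frac{P_A(x)-\lfloor x\rfloor}{x^2}\,dx,\tag{3}$$
and likewise for $B$. Thus $E$ is the sum of two boundary terms and two integrals, all of them nonnegative.

Let $R$ be a set of at most $r$ resources whose copies cover $t^*$, and let $W$ be the number of copies in $S$ of resources outside $R$. Then $P_A(n)+P_B(n)\ge2n+W$. The boundary terms give
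$$W\le nE\le2r\ln^2r .$$

We next bound the integral in (3). Cut the range $[r,n)$ at all the indices $u$ with $A_u\in R$. Consider a resulting piece $[s,s')$, and put
$$w=\sum_{s<u<s'}f_S(A_u),\qquad v=\max\{s,\;s'-1-w\},\qquad\gamma=\ln(v/s)\ge0 .$$
We have $P_A(s)\ge s$ and $P_A(s)=P_A(s'-1)-w\ge s'-1-w$. So $P_A(x)\ge v$ throughout the piece, and the piece contributes to the integral at least
$$\int_s^v\frac{v-x}{x^2}\,dx=e^\gamma-1-\gamma\ge\frac{\gamma^2}{2}.$$

The remainder $[v,s')$ of the piece has length at most $w+1$. There are at most $r+1$ pieces, and their values $w$ sum to at most $W$. So the remainders have total length at most $W+r+1$. They are disjoint and lie in $[r,\infty)$, and hence the integral of $1/x$ over them is at most
$$\ln\frac{r+(W+r+1)}{r}\le\ln(3+2\ln^2r).$$
The integral of $1/x$ over all of $[r,n)$ is $\ln r$. It follows that the values $\gamma$ of the pieces sum to at least $\Gamma$.

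The same argument applies to $B$. The two sides together have at most $r+2$ pieces, whose values $\gamma$ sum to at least $2\Gamma$. By the Cauchy–Schwarz inequality,
$$E\ge\frac12\sum\gamma^2\ge\frac{(2\Gamma)^2}{2(r+2)}=\frac{2\Gamma^2}{r+2}.\qquad\square$$

Since $\texttt{cost}(\texttt{Opt})\le2K\le2(1+\ln r)$, Lemma 7 gives
$$\rho_r(1)\ge1+\frac{\Gamma^2}{(r+2)(1+\ln r)}=1+(1-o(1))\frac{\ln r}{r}.$$
This proves Theorem 2.

**Proof of Corollary 1:** Apply Theorem 1 to $S=\texttt{pOpt}$. The multiset $\widehat S$ is an $r$-RA $k$-partial cover. Its cost factor is at most $1+\epsilon$ for some $r=O(\epsilon^{-1}\log^2\epsilon^{-1})$, and for some $r=O(\epsilon^{-1}\log\epsilon^{-1})$ if $b$ is fixed.

For the lower bound, take $k=T$ and equal capacities. Then $r=r(\epsilon)$ must satisfy $\rho_r(1)\le1+\epsilon$. The sequence $\rho_r(1)$ is non-increasing, and by Theorem 2 it always exceeds 1. So $r\to\infty$ as $\epsilon\to0$. For small $\epsilon$, Theorem 2 then gives $(\ln r)/r\le2\epsilon$, which implies $r=\Omega(\epsilon^{-1}\log\epsilon^{-1})$. □

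## 3 Bounding the Price of Single Resource Assignment

In this section, we treat the case $r=1$.

**Theorem 3.** *Every multiset $S$ is 1-dominated by a multiset $\widehat S$ with $\texttt{cost}(\widehat S)\le(2e+1)\cdot\texttt{cost}(S)$. If all capacities are equal, the factor can be taken to be $2e$.*

**Theorem 4.** *We have $\rho_1(1)\ge5e/4$.*

**Corollary 2.** *The algorithm of [3] for partial MultiResAll, which returns an optimal SRA $k$-partial cover, has worst-case approximation ratio between $5e/4$ and $2e+1$.*

The corollary follows from Theorem 3 with $S=\texttt{pOpt}$, and from Theorem 4 with $k=T$. We prove Theorem 3 first, using items and layers as defined in Section 2.1. The construction has a peeling phase and a sampling phase.

**Peeling Phase:** Give each item $i$ of $S$ a budget of $h_i$, and start a clock $\lambda$ at zero. Choose a layer of the family of items with positive budget. Decrease the budgets of its members at unit rate until one of them reaches zero. Then choose a new layer, and continue until all budgets are exhausted.

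For $\lambda>0$, let $M_\lambda$ be the layer in use at clock value $\lambda$. At a moment of change we take the earlier layer, and after the end we put $M_\lambda=\emptyset$. For each item $i$, the set $J_i=\{\lambda:i\in M_\lambda\}$ is a finite union of intervals of total length $h_i$.

For a timeslot $t$ with $L_S(t)>0$, let $\tau(t)$ be the clock value at which the last item active at $t$ exhausts its budget. Then $|M_\lambda(t)|\in\{1,2\}$ for $0<\lambda\le\tau(t)$, and $M_\lambda(t)$ is empty afterwards. Hence
$$L_S(t)=\int_0^\infty|M_\lambda(t)|\,d\lambda\le2\tau(t).\tag{4}$$

**Sampling Phase:** Choose $\theta$ uniformly from $[0,1)$, and let $\Lambda=\{e^{j+\theta}:j\in\mathbb Z\}$. If $J_i$ meets $\Lambda$, let $\lambda_i$ be the largest common point, and buy $m_i=\lceil2e\lambda_i/h_i\rceil$ copies of item $i$. Otherwise, put $\lambda_i=m_i=0$. These copies form $\widehat S$.

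**Lemma 8.** *In every outcome, $\widehat S$ 1-dominates $S$. Moreover, $\mathbb E[\lambda_i]\le h_i$ for every item $i$.*

*Proof.* Let $L_S(t)>0$. The set $\Lambda$ has a point $\lambda$ in $(\tau(t)/e,\tau(t)]$, and some item $i\in M_\lambda$ is active at $t$. Since $\lambda_i\ge\lambda$, inequality (4) gives
$$m_ih_i\ge2e\lambda_i>2\tau(t)\ge L_S(t).$$
For the second claim,
$$\mathbb E[\lambda_i]\le\mathbb E\Big[\sum_{\lambda\in\Lambda\cap J_i}\lambda\Big]=\int_{-\infty}^{\infty}e^x\cdot\mathbf 1[e^x\in J_i]\,dx=h_i.\qquad\square$$

Thus $\mathbb E[m_i]\le2e+1$ for all $i$, and some outcome costs at most $(2e+1)\cdot\texttt{cost}(S)$. If all capacities equal $h$, then $L_S(t)/h$ is an integer, so $\lfloor2e\lambda_i/h\rfloor$ copies suffice in the proof of Lemma 8. The expected number of copies is then at most $2e$. This proves Theorem 3.

**Proof of Theorem 4:** We again use two staircases, but now a resource also reaches part of the way down the opposite one. For a large integer $n$, the timeslots are $\alpha_2,\dots,\alpha_n,\beta_n,\dots,\beta_2$, in this order. The demand at $\alpha_u$ and at $\beta_u$ is $5u$. For each integer $1\le x<n$, there are two resources of capacity 1 and cost $1/x$:

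- $A_x$ is active at $\alpha_u$ for $u>x$, and at $\beta_u$ for $u>4x$.
- $B_x$ is active at $\beta_u$ for $u>x$, and at $\alpha_u$ for $u>4x$.

Both spans are intervals.

Take four copies of every resource, and eight more copies each of $A_1$ and $B_1$. The capacity offered at $\alpha_u$, and likewise at $\beta_u$, is at least
$$4(u-1)+4\lfloor(u-1)/4\rfloor+8\ge5u .$$
Hence $\texttt{cost}(\texttt{Opt})\le8\ln n+24$.

To bound the cost of an SRA cover, give both $\alpha_u$ and $\beta_u$ the weight $\ln\frac{u}{u-1}$. The total weight is $2\ln n$. Consider $m\ge1$ copies of $A_x$, and put $y=m/(5x)$, so that their cost is $5y$. On their own, they cover $\alpha_u$ only if $x<u\le m/5$, and $\beta_u$ only if $4x<u\le m/5$. The weights telescope, so the total weight of these timeslots is at most
$$\max\{0,\ln y\}+\max\{0,\ln(y/4)\}\le y/e .$$
For $y\le4$, this inequality follows from $\ln y\le y/e$. For $y>4$, the left side equals $2\ln(y/2)$, which is again at most $y/e$.

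So the copies of $A_x$ cost at least $5e$ times the weight that they cover on their own, and the same holds for $B_x$. Every SRA full cover therefore costs at least $10e\ln n$. It follows that
$$\rho_1(1)\ge\frac{10e\ln n}{8\ln n+24},$$
and the right side tends to $5e/4$ as $n\to\infty$. □

## References

1. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5):1069–1090, 2001.
2. V. Chakaravarthy, A. Kumar, G. Parija, S. Roy, and Y. Sabharwal. Minimum cost resource allocation for meeting job requirements. In *IPDPS*, 2011.
3. V. Chakaravarthy, A. Kumar, S. Roy, and Y. Sabharwal. Resource allocation for covering time varying demands. In *ESA*, 2011.
4. D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *IPCO*, 2010. arXiv:1003.1507.
5. M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
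6. G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. In *PODS*, 2021.
7. F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.
8. N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.
9. S. Mondal. Resource allocation problem under single resource assignment. *RAIRO Operations Research*, 52(2):371–382, 2018.
10. A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.
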